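# The Size of Deterministic Memory for Worst-Case Model and $Q^*$ Prediction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) summarizes its past in a memory, and it may update that memory deterministically or at random. Ivanov [5] compares the two choices. For expected return, he gives a deterministic substitute for $k$ stochastic states whose size is $k$ times an effective horizon. For Model error and $Q^*$ error, which are worst cases over trajectories, he gives a POMDP in which two stochastic states are exact and no finite deterministic memory does better than no memory. That example uses a continuum of observations and arbitrarily long trajectories. It leaves open how large a deterministic substitute must be when trajectories have length at most $T$, and whether the answer changes for a finite POMDP.

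We answer both questions, the second up to logarithmic factors. Fix the number $k$ of stochastic states and an error $\epsilon\in(0,1/2)$, with predicted rewards and values in $[0,1]$. In the worst case, the number of deterministic states needed on trajectories of length at most $T$ is

- $\Theta(T^{k-1})$ for $k\ge2$, if the POMDP may have countably many observations;
- $T^{k-2}$ up to powers of $\log T$ for $k\ge3$, if the POMDP is finite and both it and the stochastic memory are fixed as $T$ grows.

An agent with no memory has error $1/2$ in our examples. Any fixed improvement over no memory therefore costs as much, in order of growth, as accurate prediction does (up to the logarithms in the finite case). In particular, no analogue of Ivanov's bound for expected return that is polynomial in both $k$ and $T$ holds for these two metrics. In the first case we also find the dependence on small $\epsilon$. It is $\Theta((T/\epsilon)^{k-1})$, so rounding beliefs to a uniform grid [7] is optimal up to a constant factor.

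Savings from randomized memory go back to Hellman and Cover [4], and deterministic approximation of probabilistic automata to Paz [10]. Rabin's bound [11] does not depend on $T$, but it requires an isolated cut point. Geffert and Yakaryılmaz [2] show that on promise problems the cost of determinism is unbounded already for two states, and can be infinite for a fixed automaton. Feng and Meng [1] show that hidden Markov models with positive transitions can be predicted with memory independent of $T$.

The closest quantitative result is due to Wang [13]. He shows that deterministically counting $k$ letters to within $T/(3(k-1))$ takes $\Omega(T/k)^{k-1}$ states. We use his potential argument, which quickly gives the exponent $k-1$ when $\epsilon$ is small in terms of $k$. Counting itself becomes easy at larger errors, where a number of counters independent of $k$ suffices [8].

We add two ingredients. The first compounds a counting mistake into a nearly total prediction error without using another stochastic state. The second shows that a bounded martingale with few values at each time has polylogarithmic variation, which saves one dimension in every finite POMDP.

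## 2 Background

### 2.1 POMDPs and Memory Functions

We use the setting of [5]. A trajectory $\tau=(o_0,a_0,\dots,o_t)$ has length $t$, and we consider only trajectories that can occur. A memory function $\mu$ with $k$ states consists of an initial distribution $p_0$ and a stochastic $k\times k$ matrix $U_{o,a}$ for each observation and action. After $\tau$ its state has distribution
$$p_\tau=p_0U_{o_0,a_0}\cdots U_{o_{t-1},a_{t-1}}.$$
It is deterministic if all entries of $p_0$ and of the matrices are $0$ or $1$.

Our lower bounds also hold for *clocked* deterministic memory, whose updates and predictions may depend on the time step at no cost. Our upper bounds do not use a clock.

### 2.2 Model and $Q^*$ Error up to Length $T$

A readout $f(m,o,a)$ makes the prediction $\sum_m p_\tau(m)f(m,o_t,a)$ after $\tau$. The *$Q^*$ error up to length $T$* is
$$\inf_f\ \sup_{|\tau|\le T,\ a}\ \Big|\sum_m p_\tau(m)f(m,o_t,a)-Q^*(\tau,a)\Big|.$$
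Reward error is defined in the same way for the expected immediate reward. Transition error is defined for the distribution of the next observation, using the $\ell_1$ norm. *Model error* is the larger of these two. These are the metrics that [5] derives from [6], restricted to length $T$.

Write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Multiplication by a stochastic matrix does not increase this distance. A deterministic memory *$\epsilon$-tracks* $\mu$ up to length $T$ if its states are probability vectors and its state $q_\tau$ satisfies $\mathrm{TV}(q_\tau,p_\tau)\le\epsilon$ whenever $|\tau|\le T$. By averaging over $q_\tau$, it reproduces every $[0,1]$-valued readout of $\mu$ to within $\epsilon$. It reproduces every predicted observation distribution to within $2\epsilon$ in $\ell_1$.

## 3 Token POMDPs

Our examples extend the two-state environment of [5, Section 4.1.4] to $k$ states. The observations describe random moves of a hidden token, and the agent has to predict where the token ends up.

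### 3.1 Construction

Let $X\subseteq[0,1]$ be countable. There are $k$ sites, and the token starts at site $1$. The agent has a single action. At each step the observation is drawn independently of the past:

- With probability $0.1$ it is $o_{\text{end}}$. The episode ends, with reward $1$ if the token is at site $k$ and reward $0$ otherwise.
- Otherwise it is a *move* $[i\to j,x]$, drawn from a fixed distribution with full support on $\{1,\dots,k\}^2\times X$. The reward is $0$. If the token is at $i$, it then goes to $j$ with probability $x$. In every other case it stays where it is.

We call $[1\to1,1]$ the idle move. Let $\mathcal R_k$ be the POMDP with $X=\mathbb Q\cap[0,1]$, and let $\mathcal H_k$ be the finite POMDP with $X=\{1/2,1\}$. The discount factor is arbitrary.

Consider the $k$-state stochastic memory that applies each move to a token of its own. The observations are drawn independently of the hidden token's coin flips, so $p_\tau$ is the conditional distribution of the hidden site. Read out the expected reward, or the expected return, from a given site and observation. These readouts lie in $[0,1]$ and are exact. The next observation can be predicted without memory. This memory therefore has Model error and $Q^*$ error zero.

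With no memory both errors equal $1/2$ for $T\ge1$. Predicting $1/2$ achieves this, and the reward at $o_{\text{end}}$ can be surely $0$ or surely $1$.

Let $D(\mathcal P,T,\epsilon)$ be the smallest size of a deterministic memory with $Q^*$ error at most $\epsilon$ up to length $T$ in $\mathcal P$. Every statement about $D$ below also holds for Model error, with the same proof.

**Theorem 3.1.** *Let $0<\eta<1/2$. There are $c>0$ and $T_0$, depending only on $k$ and $\eta$, such that the following hold for all $T\ge T_0$ and $0<\epsilon<1/2-\eta$, even for clocked memory.*

1. *If $k\ge2$, then $D(\mathcal R_k,T,\epsilon)\ge c\,(T/\epsilon)^{k-1}$.*
2. *If $k\ge3$, then $D(\mathcal H_k,T,\epsilon)\ge c\,(T/\log T)^{k-2}$.*

As in [5], it is enough to look at terminal trajectories. Say that two sequences of moves *collide* if they have equal length and lead to the same memory state. If both are followed by $o_{\text{end}}$, they receive the same prediction. At that point the expected reward and $Q^*$ both equal the probability that the token is at site $k$. So both errors are at least half the difference between the two probabilities.

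### 3.2 Counter Error Bounds

We first need a fact about counters. The following lemma is Wang's rectangle and potential argument [13, Section 4], adapted to allow a choice of starting count.

Let $d,G,L$ be positive integers and let $\Gamma=\{0,\dots,G-1\}^d$. An *input* is a start $x\in\Gamma$ followed by steps $z_1,\dots,z_L\in\{0,e_1,\dots,e_d\}$. Its *count* is $x+\sum_tz_t$.

**Lemma 3.2.** *Suppose a deterministic machine chooses its first state as a function of $x$ and then reads the steps in order, with updates that may depend on time. If it has at most $G^d/2$ states at each time, then there are two inputs with the same final state whose counts $u,v$ satisfy, for some $j$,*
$$u_j<G\qquad\text{and}\qquad v_j\ge u_j+\frac{L}{2d}.$$

*Proof.* For each state reachable at time $t$, take the smallest box $[a,b]\subset\mathbb Z^d$ containing the counts of all input prefixes that reach it. If $[a,b]$ is a box at time $t$ and $z$ is a step, then $[a+z,b+z]$ lies inside a box at time $t+1$. For $x\in\Gamma$ define
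$$\psi_t(x)=\max\Big\{\sum_j(b_j-x_j)\ :\ [a,b]\text{ is a box at time }t\text{ containing }x\Big\}.$$
This is defined and nonnegative at $t=0$. Taking $z=0$ shows that it remains defined and does not decrease.

Suppose $x$ is not the lower corner of any box at time $t$. Its maximizing box then has $a_j<x_j$ for some $j$, so $x\in[a+e_j,b+e_j]$. Hence $\psi_{t+1}(x)\ge\psi_t(x)+1$.

At each time this applies to at least half of $\Gamma$, so some $x$ has $\psi_L(x)\ge L/2$. Its maximizing box has a coordinate with $a_j\le x_j<G$ and $b_j\ge x_j+L/(2d)$. Take inputs that attain $a_j$ and $b_j$. □

We will also need to *spread* the token from site $1$ over sites $1,\dots,d$. To do so, repeatedly move half the probability of a most likely site to an empty site. Each site that is split has probability at least $1/d$. After $d-1$ moves, site $j$ therefore has probability $w_j\ge1/(2d)$ for every $j\le d$.

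### 3.3 Compounding the Errors of Many Counters - Model and $Q^*$

Lemma 3.2 produces a mistake in only one of $d$ counters. If each counter drains one site, that mistake affects about a $1/d$ share of the probability. We will collect such shares at site $k$ over many rounds.

Reserving one site for collection and another as a drain would leave room for only $k-2$ counters. We gain the last counter by letting the drain itself leak slowly into site $k$. The leak is slow enough not to obscure a mistake in another counter, and a mistake about the leak can be compounded as well.

**Lemma 3.3.** *Let $d\ge1$ and $0<\eta<1/2$. Let $K$ be the least power of two with $K\ge12d/\eta^2$, and let $G$ be a power of two. Consider either*

- *$\mathcal R_k$ with $k=d+1$ and $\ell=1$, or*
- *$\mathcal H_k$ with $k=d+2$ and $\ell=\log_2(K^3G)+2$.*

*Every clocked deterministic memory with at most $G^d/2$ states has two colliding sequences of length at most $3K^5G\ell$ that leave the token at site $k$ with probabilities at least $1-\eta$ and at most $\eta$ respectively.*

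*Proof.* Put
$$L=K^2G,\qquad \delta=\frac1{2G},\qquad \delta'=\frac1{K^3G}.$$
Represent the step $e_j$ by $[j\to d,\delta]$ for $j<d$, the step $e_d$ by $[d\to k,\delta']$, and the step $0$ by the idle move.

In $\mathcal H_k$ we implement these moves using the spare site $d+1$. If that site is empty, the sequence
$$[i\to d+1,1],\quad m\text{ copies of }[d+1\to i,\tfrac12],\quad[d+1\to j,1]$$
acts as $[i\to j,2^{-m}]$ and leaves the spare site empty. After padding with idle moves, each step takes exactly $\ell$ moves in either POMDP.

*One round.* Fix a time and a memory state. A round has three parts.

1. Gather sites $1,\dots,d$ into site $1$, and spread again over $1,\dots,d$.
2. Present a start $x\in\Gamma$ as $x_j$ copies of $e_j$ for each $j$ in order, padded to $L$ steps. This fits because $dG\le L$. Then present $L$ further steps.
3. Make one final move, chosen below.

A token at site $k$ never leaves. The *yield* of the round is the probability that a token starting in $\{1,\dots,d\}$ ends at $k$. Because of part 1, the yield does not depend on the starting site.

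Suppose part 2 has count $u$. At its end, site $j<d$ has probability $w_j(1-\delta)^{u_j}$. The probability $g$ that the token has entered site $k$ satisfies
$$w_d\big(1-(1-\delta')^{u_d}\big)\ \le\ g\ \le\ u_d\delta'\ \le\ 2L\delta'=\frac2K.\tag{1}$$
The first inequality counts only a token placed at $d$ by the spreading. The second is a union bound.

Apply Lemma 3.2 to part 2. It gives two versions of that part which end in the same memory state, with $u_j<G$ and $v_j\ge L/(2d)$ for some $j$.

If $j<d$, finish both versions with $[j\to k,1]$. The version with count $u$ has yield at least $w_j(1-\delta)^G\ge1/(4d)$. By (1), the other version has yield at most
$$e^{-\delta L/(2d)}+\frac2K=e^{-K^2/(4d)}+\frac2K\le\frac3K.$$

If $j=d$, finish both versions with the idle move. By (1), the version with count $v$ has yield at least
$$\frac1{2d}\big(1-e^{-1/(2dK)}\big)\ge\frac1{8d^2K}.$$
Here we used $1-e^{-y}\ge y/2$ on $[0,1]$. The other version has yield at most $G\delta'=1/K^3$.

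Both $12d/K$ and $8d^2/K^2$ are at most $\eta^2$. In either case we therefore have two rounds of equal length, ending in the same memory state, whose yields satisfy
$$y^+\ge\frac1{8d^2K},\qquad y^-\le\eta^2y^+.\tag{2}$$
Their length is at most $2d+2L\ell\le3L\ell$.

*Many rounds.* Repeat the construction from the common memory state. Build one sequence from the rounds with yields $y_r^+$ and another from those with yields $y_r^-$. The two sequences collide after every round.

Stop when $\sum_ry_r^+$ first reaches $\ln(1/\eta)$. At that point $\sum_ry_r^+\le1+\ln(1/\eta)\le1/\eta$. The first sequence fails to bring the token to $k$ with probability $\prod_r(1-y_r^+)\le\eta$. The second brings it there with probability at most $\sum_ry_r^-\le\eta$.

By (2) there are at most $8d^2K/\eta\le K^3$ rounds, which gives the length bound. □

For $\mathcal H_k$, take $G$ to be the largest power of two that is at most $T/(3K^5(\log_2T+2))$. It exists for large $T$. Then $\ell\le\log_2T+2$, so the colliding sequences have length at most $T$. A memory with at most $G^{k-2}/2$ states thus has error at least $1/2-\eta>\epsilon$. This proves part 2 of Theorem 3.1.

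For $\mathcal R_k$, take $G$ to be the largest power of two that is at most $T/(3K^5)$. For $T\ge3K^5$ and $\epsilon<1/2-\eta$ we get
$$D(\mathcal R_k,T,\epsilon)>\frac12\Big(\frac{T}{6K^5}\Big)^{k-1}.\tag{3}$$

### 3.4 Small Errors - Model and $Q^*$

Let $d=k-1$. If $\epsilon>1/(20d)$, then (3) already gives part 1 of Theorem 3.1. For smaller errors one application of Lemma 3.2 is enough.

Assume $\epsilon\le1/(20d)$ and $T\ge8d$. Put
$$L=T-3d\ge T/2,\qquad G=\Big\lfloor\frac{L}{80d^2\epsilon}\Big\rfloor,\qquad\delta=\frac1{2G}.$$
The quantity inside the floor is at least $1$, so $G\ge T/(320d^2\epsilon)$.

Spread the token over sites $1,\dots,d$. Present a start $x\in\Gamma$ by the $d$ moves $[j\to k,\,1-(1-\delta)^{x_j}]$. Represent the step $e_j$ by $[j\to k,\delta]$ and the step $0$ by the idle move. An input with count $u$ then leaves probability $w_j(1-\delta)^{u_j}$ at site $j$.

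Suppose the memory has at most $G^d/2$ states. Since $\delta L/(2d)\ge20d\epsilon$, Lemma 3.2 gives colliding sequences whose probabilities at some site $j$ differ by at least
$$\frac1{2d}\cdot\frac12\cdot\big(1-e^{-20d\epsilon}\big)\ge\frac52\epsilon.$$
Append $[i\to k,1]$ for every $i\le d$ other than $j$. The probabilities at site $k$ now differ by the same amount, and the total length is at most $T$. The error exceeds $\epsilon$, so
$$D(\mathcal R_k,T,\epsilon)>\frac12\Big(\frac{T}{320d^2\epsilon}\Big)^{d}.$$
This completes the proof of Theorem 3.1. □

## 4 Tracking Stochastic Memory

We now show that neither exponent can be increased by choosing a different POMDP or a different stochastic memory.

### 4.1 Rounding to a Grid - Arbitrary POMDPs

The first upper bound is the standard one.

**Lemma 4.1.** *For $k\ge2$, $T\ge1$ and $0<\epsilon\le1$, every $k$-state memory can be $\epsilon$-tracked up to length $T$ with at most $(11T/\epsilon)^{k-1}$ states.*

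*Proof.* Let $N=\lceil(k-1)(T+1)/\epsilon\rceil$. Use as states the probability vectors whose entries are multiples of $1/N$. Initially, and after each multiplication by an update matrix, round down $k-1$ coordinates and add the removed probability to the last coordinate. Each of the at most $T+1$ roundings costs at most $(k-1)/N$ in total variation. The number of states is
$$\binom{N+k-1}{k-1}\le\Big(e\Big(\frac{T+1}{\epsilon}+2\Big)\Big)^{k-1}\le(11T/\epsilon)^{k-1}.\qquad\square$$

In a finite POMDP we will store one of these coordinates with far less precision. Its rounding error will be expressed as a small *relative* change in the update matrix. The next two subsections show that such changes accumulate very slowly.

### 4.2 Martingales With Few Values

All probability spaces in this subsection are finite. The *variation* of a martingale $Y_0,\dots,Y_m$ is $\sum_{t<m}\mathbb E|Y_{t+1}-Y_t|$. For a general martingale in $[0,1]$ it can be of order $\sqrt m$.

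Sonin studied martingales with a bounded number of values at each time by means of deterministic moving barriers [12]. Our proof also uses a deterministic moving level. An example of Gordon and Sonin [3] implies that the variation can be unbounded even with four values. We show that it grows at most polylogarithmically. For $T\ge2$ put
$$V=V(k,T)=(305\,k^3\log_2T)^k.$$

**Lemma 4.2.** *If $Y_0,\dots,Y_m$ is a martingale in $[0,1]$ with $m\le T$, and each $Y_t$ takes at most $k$ values, then its variation is at most $V$.*

*Proof.* The case $m=0$ is trivial. Call a martingale in $[0,1]$ of length $1\le m\le T$ *$r$-narrow* if $Y_0$ is constant and there are a stopping time $\sigma\in\{1,\dots,m\}$ and deterministic sets $S_t$ of size at most $r$ such that

- $Y_t\in S_t$ when $1\le t<\sigma$, and
- $Y_t=Y_\sigma$ when $t\ge\sigma$.

Let $J=\lceil k\log_2T\rceil$, $C_0=1$ and $C_r=(152r^2J)^r$. We prove by induction on $r$ that an $r$-narrow martingale has variation at most
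$$C_r\,\mathbb E|Y_m-Y_0|+rT^r2^{-J}.\tag{4}$$
This is sufficient. Conditioned on $Y_0$, the martingale in the lemma is $k$-narrow with $\sigma=m$, and $C_k+k\le V$.

If $r=0$, then $\sigma=1$ and (4) is an equality. Let $r\ge1$, and put $S_0=\{Y_0\}$ and $\beta=\mathbb E|Y_m-Y_0|$. We will sort the times into a few classes, find a slowly moving value within each class, and cut the martingale whenever it visits that value.

*Step 1: sorting the times.* The times $t<m$ with $\mathbb P(\sigma>t)\le2^{-J}$ contribute at most $T2^{-J}$ to the variation. Divide the remaining times into at most $J$ intervals, according to the integer $j$ with $2^{-j-1}<\mathbb P(\sigma>t)\le2^{-j}$.

Fix one interval, with first time $s$. Let $\Omega=\{\sigma>s\}$, and write $\mathbb P',\mathbb E'$ for conditioning on $\Omega$. Under $\mathbb P'$ the process $(Y_t)_{t\ge s}$ is a martingale. For each $t$ in the interval we have $\mathbb P'(\sigma>t)>1/2$, so some $h_t\in S_t$ satisfies $\mathbb P'(Y_t=h_t)>1/(2r)$.

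The quantile function of $Y_t$ under $\mathbb P'$ therefore equals $h_t$ throughout at least one of the $4r$ windows $\big(\frac{i-1}{4r},\frac i{4r}\big)$. Assign $t$ to one such window. A *class* consists of the times with the same interval and the same window. There are at most $4rJ$ classes.

*Step 2: the chosen value moves little within a class.* Fix a class $t_1<\dots<t_n$, and let $Z=|Y_m-Y_{t_1}|$. The triangle inequality and Jensen's inequality give $\mathbb EZ\le2\beta$.

For $t\ge s$, the integral over $[0,u]$ of the quantile function of $Y_t$ under $\mathbb P'$ is
$$\Lambda_t(u)=\min\{\mathbb E'[WY_t]:0\le W\le1,\ \mathbb E'W=u\}.$$
The minimum is attained by a function $W$ of $Y_t$. For that choice, $\mathbb E'[WY_{t'}]=\mathbb E'[WY_t]$ whenever $t'\ge t$. Hence $\Lambda_t(u)$ is nonincreasing in $t$. Using the minimizer for time $m$ also gives $\Lambda_{t_1}(u)-\Lambda_m(u)\le\mathbb E'Z$.

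If the window of the class is $(u,u')$, then $h_t=4r(\Lambda_t(u')-\Lambda_t(u))$ at each of its times. Consequently
$$\sum_{i<n}|h_{t_{i+1}}-h_{t_i}|\le8r\,\mathbb E'Z.\tag{5}$$

*Step 3: cutting.* Put $t_{n+1}=m$ and $X_i=Y_{t_i}$. By Jensen's inequality, $\mathbb E|Y_{t_i+1}-Y_{t_i}|\le\mathbb E|X_{i+1}-X_i|$. So the class contributes at most the variation of the martingale $X_1,\dots,X_{n+1}$.

Call an index $i\le n$ a *cut* if $i=1$, or if $\sigma>t_i$ and $X_i=h_{t_i}$. The *piece* beginning at a cut is $X$ from that index onward, stopped at the next cut, or at $n+1$ if there is none.

Condition on the past at a cut $i$. The piece is then a martingale with constant initial value. At each index $l>i$ before the piece stops, we have $X_l\in S_{t_l}\setminus\{h_{t_l}\}$ provided that $\sigma>t_l$. From the first index with $\sigma\le t_l$ onward, the piece is constant. It is therefore $(r-1)$-narrow.

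Let $M$ be the sum over all pieces of the absolute difference between their final and initial values. There are at most $n$ pieces. Applying the induction hypothesis at each cut bounds the variation of $X$ by
$$C_{r-1}\,\mathbb EM+n(r-1)T^{r-1}2^{-J}.\tag{6}$$

*Step 4: bounding $M$.* The first piece contributes at most $\mathbb EZ$ to $\mathbb EM$, by optional stopping and Jensen's inequality.

Pieces that are neither first nor last occur only on $\Omega$. They begin and end at indices where $X_i=h_{t_i}$. By (5), their total expected contribution is at most $\mathbb P(\Omega)\cdot8r\,\mathbb E'Z\le8r\,\mathbb EZ$.

If the last piece is not the first, the triangle inequality bounds its contribution by $Z$ plus the contributions of all earlier pieces. Hence
$$\mathbb EM\le(16r+3)\,\mathbb EZ\le38r\beta.$$

Now sum (6) over the classes, whose sizes total at most $T$, and add the times set aside in Step 1. The variation of $Y$ is at most
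$$152r^2J\,C_{r-1}\,\beta+(r-1)T^r2^{-J}+T2^{-J},$$
which is at most (4). □

### 4.3 Relative Changes to the Updates

Entrywise relative perturbation bounds are known for the stationary distribution of a single Markov chain [9]. Lemma 4.2 gives a total variation bound for an arbitrary sequence of matrices.

**Lemma 4.3.** *Let $U_1,\dots,U_m$ and $\tilde U_1,\dots,\tilde U_m$ be stochastic $k\times k$ matrices, with $m\le T$. Suppose that $|\tilde U_t(i,j)-U_t(i,j)|\le\rho\,U_t(i,j)$ for all $t,i,j$, where $\rho\le1/2$. Then for every distribution $p$,*
$$\mathrm{TV}\big(pU_1\cdots U_m,\ p\tilde U_1\cdots\tilde U_m\big)\le2\rho V.$$

*Proof.* Fix a column vector $f\in[0,1]^k$. For $\lambda\in[0,1]$ let $P_t=U_t+\lambda(\tilde U_t-U_t)$ and $g(\lambda)=pP_1\cdots P_mf$. Entrywise we have $P_t\ge U_t/2$, and so $|\tilde U_t-U_t|\le2\rho P_t$.

Let $(\xi_t)$ be the Markov chain with initial distribution $p$ and transition matrices $P_t$. Put $f_t=P_{t+1}\cdots P_mf$. Then $Y_t=f_t(\xi_t)$ is a martingale in $[0,1]$ with at most $k$ values at each time. Since the rows of $\tilde U_t-U_t$ sum to zero,
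$$g'(\lambda)=\sum_{t=1}^m\sum_{i,j}\mathbb P(\xi_{t-1}=i)\,(\tilde U_t-U_t)(i,j)\,\big(f_t(j)-f_{t-1}(i)\big).$$
Thus $|g'(\lambda)|\le2\rho\sum_t\mathbb E|Y_t-Y_{t-1}|\le2\rho V$ by Lemma 4.2. Integrate over $\lambda$ and maximize over $f$. □

### 4.4 Saving One Dimension - Finite POMDPs

Say that a memory function has *gap* $\alpha\in(0,1]$ if no entry of any update matrix lies strictly between $1-\alpha$ and $1$. When there are finitely many observations and actions, every finite memory function has a positive gap.

**Theorem 4.4.** *Let $k\ge2$, $T\ge2$ and $0<\epsilon\le1$. Every $k$-state memory with gap $\alpha$ can be $\epsilon$-tracked up to length $T$ with at most*
$$\frac{c_k}{\alpha\epsilon}\Big(\frac T\epsilon\Big)^{k-2}(\log T)^k\log\frac T\epsilon$$
*states, where $c_k$ depends only on $k$.*

*Proof.* Put $\theta=\alpha\epsilon/(4V)$ and $N=\lceil2kT/\epsilon\rceil$. Let $F$ consist of $0$ and all powers $(1-\theta)^i$, $i\ge0$, that are at least $(1-\theta)/N$. Then $|F|\le3+\theta^{-1}\ln N$.

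The states are the probability vectors with one coordinate in $F$ and $k-2$ other coordinates that are multiples of $1/N$, together with the permutations of $p_0$. This set is closed under permuting coordinates. Its size is at most $k!+k^2|F|(N+1)^{k-2}$, which is within the stated bound.

Start at $p_0$. Suppose the current state is $q$ and the update matrix is $U$. If $U$ is a permutation matrix, put $\tilde U=U$ and move to $qU$.

Otherwise some column $j$ of $U$ contains no entry equal to $1$. Indeed, entries equal to $1$ in all $k$ columns would lie in distinct rows and make $U$ a permutation matrix. By the gap assumption, every entry of column $j$ is at most $1-\alpha$. For $s\in[0,\theta]$ define
$$\tilde U(i,j)=(1-s)U(i,j),\qquad \tilde U(i,l)=\Big(1+\frac{s\,U(i,j)}{1-U(i,j)}\Big)U(i,l)\quad(l\ne j).$$
This matrix is stochastic, and $|\tilde U-U|\le(\theta/\alpha)U$ entrywise.

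We obtain the next state from $q\tilde U$ as follows.

1. If $(qU)_j\ge1/N$, choose $s$ so that $(q\tilde U)_j=(1-s)(qU)_j$ is the largest power of $1-\theta$ not exceeding $(qU)_j$. This power lies in $F$. Otherwise take $s=0$ and round coordinate $j$ down to $0$.
2. Round down $k-2$ other coordinates to multiples of $1/N$, and add all the probability removed by rounding to the remaining coordinate.

The result is a state within total variation $k/N$ of $q\tilde U$.

Fix a trajectory $\tau$ of length $m\le T$. It determines sequences $U_t$ and $\tilde U_t$. The final state is within $Tk/N\le\epsilon/2$ of $p_0\tilde U_1\cdots\tilde U_m$. By Lemma 4.3, that vector is within $2(\theta/\alpha)V=\epsilon/2$ of $p_\tau$. □

### 4.5 The Two Exponents

The exact stochastic memory of Section 3.1 has readouts in $[0,1]$, and transition error in the token POMDPs is zero for every memory. Theorem 3.1, Lemma 4.1 and Theorem 4.4 therefore combine as follows.

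**Corollary 4.5.** *Fix $k$ and $0<\epsilon<1/2$, and let $T\to\infty$.*

- *For $k\ge2$, $D(\mathcal R_k,T,\epsilon)=\Theta(T^{k-1})$. Every $k$-state memory can be $\epsilon$-tracked up to length $T$ with $O(T^{k-1})$ states.*
- *For $k\ge3$, $D(\mathcal H_k,T,\epsilon)$ lies between $\Omega((T/\log T)^{k-2})$ and $O(T^{k-2}\log^{k+1}T)$. Every fixed $k$-state memory for a finite POMDP can be $\epsilon$-tracked up to length $T$ with $O(T^{k-2}\log^{k+1}T)$ states.*

The word "fixed" is needed in the second statement. For a given $T$, the proof of (3) uses only $O(k)$ different moves. Finite POMDPs whose probabilities may depend on $T$ therefore still attain the exponent $k-1$.

## 5 Conclusion

We determined how the size of deterministic memory must grow with trajectory length in order to replace $k$ stochastic states under worst-case Model and $Q^*$ error. For fixed $k$ and predictions in $[0,1]$, the exponent is $k-1$ in general, and it is $k-2$ for a fixed finite POMDP when $k\ge3$. Both exponents are the same for every fixed error below $1/2$, and both are attained by token POMDPs.

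The lower bounds rely on the supremum over trajectories in the definition of these metrics, and they say nothing about average prediction error or expected return. We leave open the correct power of $\log T$ for finite POMDPs, and the behavior when $k$ grows quickly with $T$.
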